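# The Capacity of Deterministic Cognitive Interference Channels with State Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cognitive interference channel with state of Duan and Liang is revisited. Both receivers decode a common message, receiver 2 also decodes a private message, and only the cognitive transmitter knows the state sequence, noncausally. The capacity region is known if the output of receiver 2 is deterministic and that of receiver 1 is a degraded version of it. Two relaxations of degradedness are studied. Under degradedness given the primary input, the capacity region is shown to remain single-letter. Under degradedness given the state, it is shown that no algorithm approximates the largest common rate to within any fixed number of bits, over finite alphabets of unrestricted size. This holds even if both outputs are deterministic, the state is uniform, and the primary transmitter is absent. Consequently, the common-message capacity of the two-receiver deterministic broadcast channel with noncausal state has no finite-letter formula with computable cardinality bounds. Every fixed multi-letter extension of the Duan–Liang inner bound can fall short of it by arbitrarily many bits.

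## 1 Introduction

Deterministic outputs often make channels with state tractable. For one receiver, the Gel'fand–Pinsker formula [1] reduces to $\max H(Y|S)$. For two receivers with private messages, Farsani and Marvasti [2] found the capacity region when both outputs are deterministic. Lapidoth and Wang [3] showed that one deterministic output suffices. Neither result needs degradedness.

Less is known when a message must reach both receivers. Nair, El Gamal and Chia [4] gave a coding scheme for a common message and proved it optimal in some special cases. Duan and Liang [5] studied a cognitive interference channel with state that carries one common and one private message. Their Theorem 4 gives its capacity region when the output $Z$ of receiver 2 is deterministic and the output $Y$ of receiver 1 is degraded with respect to $Z$. A broadcast version appears in [2]. Duan and Liang also introduced a weaker form of degradedness, in which $Y$ may depend on the primary input $X_1$ and the state $S$ as well as on $Z$. Their Gaussian results for $|a|\le1$ rest on this form. In view of [3], one might expect their Theorem 4 to extend to it.

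In this paper, we examine the two additional dependences separately. If $Y$ may depend on $X_1$, the theorem extends with one more inequality, by essentially the original proof. If $Y$ may depend on $S$, the capacity becomes uncomputable, even for noiseless channels with one transmitter. The second statement is our main result.

Several negative results precede ours. Li [6] proved that network coding is undecidable, and Huang, Liu and Liu [7] showed that Marton's inner bound is not tight. The uncomputability of Gaussian network capacity is proved in [8], which also reviews recent results for relay and interference channels, including a deterministic interference channel. Our source of hardness is the subgroup tests of Bowen, Chapman, Lubotzky and Vidick [9, 10], which were applied to quantum capacity in [11]. The difficulty in our setting is that a single encoder sees all the randomness in the channel. It can therefore correlate its input with any random check that the channel performs. To our knowledge, the computability of capacity in this setting has not been settled before.

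Our construction rests on the following mechanism. At each time, the state supplies a long string $b$ and a short seed $u$, and the encoder appends a string $a$ and a second seed $u'$. Receiver 1 loses the entropy of the pairs $(b,a)$, which forces the encoder to choose $a$ without regard to the seeds. Receiver 2 loses the entropy of a short hash of $\{b,a\}$ keyed by $\{u,u'\}$. If two time instants exchange their strings and seeds, their hashes coincide and one hash is saved. The exchange resembles Feige's example for parallel repetition [12]. We show that a code can approach the optimal saving only by pairing up time instants. Such pairings define permutations, and chains of pairings verify a subgroup test.

Section 2 describes the model, and Section 3 states the results. Section 4 constructs the channels and proves the main theorem from four lemmas, whose proofs are in the appendices. Section 5 concludes the paper.

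## 2 Channel Model

Logarithms are to base 2, and $[j]=\{1,\dots,j\}$.

**Definition 1.** A cognitive interference channel with state consists of finite alphabets, a law $P_S$ for the i.i.d. state, and a memoryless transition law $P_{YZ|X_1X_2S}$. The messages $W_1,W_2$ are uniform and independent of each other and of the state. The transmitters send $X_1^n(W_1)$ and $X_2^n(W_1,W_2,S^n)$. Receiver 1 decodes $W_1$ from $Y^n$, and receiver 2 decodes $(W_1,W_2)$ from $Z^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability. We write
$$C_1=\max\{R_1:(R_1,0)\in\mathcal C\}.$$

The channel is *semideterministic* if $Z$ is a function of $(X_1,X_2,S)$. We distinguish three forms of degradedness:
$$P_{YZ|X_1X_2S}=P_{Z|X_1X_2S}\,P_{Y|Z},\tag{1}$$
$$P_{YZ|X_1X_2S}=P_{Z|X_1X_2S}\,P_{Y|ZX_1},\tag{2}$$
$$P_{YZ|X_1X_2S}=P_{Z|X_1X_2S}\,P_{Y|ZS}.\tag{3}$$
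Theorem 4 of [5] assumes (1). Conditions (2) and (3) are special cases of the weaker condition of [5], whose last factor is $P_{Y|ZX_1S}$.

**Definition 2.** The class $\mathscr D$ consists of the channels in which $X_1$ is constant, $S$ is uniform, $Y$ and $Z$ are functions of $(X_2,S)$, and $Y$ is a function of $(Z,S)$.

Every channel in $\mathscr D$ satisfies (3) and is specified by finite tables. The $j$-fold product of such a channel is again in $\mathscr D$, and its value of $C_1$ is $j$ times as large. A real function on $\mathscr D$ is *upper semicomputable* if some algorithm, given a channel and a rational $R$, halts exactly when the value of the function is below $R$.

## 3 Capacity and Uncomputability Theorems

We begin with the relaxation that preserves a single-letter formula.

**Theorem 1 (Capacity).** *For a semideterministic channel satisfying (2), $\mathcal C$ consists of the nonnegative pairs satisfying*
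$$\begin{aligned}
R_1&\le I(X_1T;Y)-I(T;S|X_1),\\
R_2&\le H(Z|X_1TS),\\
R_2&\le H(Z|X_1)-I(TZ;S|X_1),\\
R_1+R_2&\le H(Z)-I(TZ;S|X_1)
\end{aligned}$$
*for some $P_{X_1}P_SP_{TX_2|X_1S}$ with $|\mathcal T|\le|\mathcal X_1||\mathcal X_2||\mathcal S|+2$.*

*Proof.* Achievability is Corollary 1 of [5], with its second auxiliary variable set to $Z$. For the converse we follow [5] and take $T_i=(W_1,S_{i+1}^n,Y^{i-1})$, which determines $X_{1i}$. The Gel'fand–Pinsker converse gives the first bound. By (2), $Y^{i-1}$ is generated from $(Z^{i-1},W_1)$ and independent noise. Hence
$$H(Z^n|W_1S^n)\le\sum_iH(Z_i|T_iS_i),$$
$$H(Z^n|W_1W_2)\ge\sum_iI(S_i;Z^nW_1W_2S_{i+1}^n)\ge\sum_iI(T_iZ_i;S_i|X_{1i}).$$
The first inequality gives the second bound. Substituting the second inequality into $I(W_2;Z^n|W_1)$ and $I(W_1W_2;Z^n)$ gives the last two. The time index is absorbed into $T$, and the support lemma bounds its cardinality. ∎

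The other relaxation behaves very differently.

**Theorem 2 (Uncomputability).** *There is no algorithm that, given a channel in $\mathscr D$ and an integer $R$, halts if and only if $C_1<R$.*

The proof occupies Section 4.

**Corollary 1 (Unbounded Gap).** *If $\Gamma$ is upper semicomputable on $\mathscr D$, then $\sup_{\mathscr D}|\Gamma-C_1|=\infty$. In particular, no algorithm approximates $C_1$ on $\mathscr D$ to within a fixed number of bits.*

*Proof.* Suppose $|\Gamma-C_1|\le\Delta$ for an integer $\Delta$. Then $C_1<R$ if and only if, for some $j$, the value of $\Gamma$ on the $j$-fold product is below $jR-\Delta$. Testing all $j$ in parallel contradicts Theorem 2. ∎

**Remark 1.** Consider a formula that maximizes a rate subject to finitely many non-strict linear inequalities in entropies, using finitely many auxiliary variables with computable cardinality bounds. Its value is upper semicomputable, because a sufficiently fine grid of distributions certifies any strict upper bound. The inner bound of [5, Theorem 1] has this form, as one sees by applying the support lemma successively to its three nested auxiliaries. So does its $\ell$-letter extension for each fixed $\ell$. Each of these therefore misses $C_1$ by arbitrarily many bits on $\mathscr D$. Formulas with unbounded auxiliary alphabets, such as that of [13] for the broadcast channel, are not excluded.

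**Remark 2.** Since $C_1$ is symmetric in the receivers, Theorem 2 also holds for deterministic channels in which $Z$ is a function of $(Y,S)$. These satisfy the reverse degradedness condition of [5].

## 4 Proof of the Uncomputability Theorem

### 4.1 Subgroup Tests

A *test* consists of a finite set $\mathcal G$ of generators, a finite set $\mathcal Q$ of words in the generators and their inverses, and a nonempty family $\mathcal A$ of subsets of $\mathcal Q$. An *action* assigns to each generator a permutation of a common nonempty finite set. Words act by composition, rightmost letter first. The action *accepts* a point $i$ if $\{w\in\mathcal Q:w(i)=i\}\in\mathcal A$.

**Proposition 1** ([9, Theorems 7.3 and 7.4], [10, Theorem 2.31]). *From a Turing machine one can compute a test with the following properties. If the machine halts, some action accepts every point. If it does not halt, there is $\theta>0$ such that every action rejects at least a fraction $\theta$ of its points.*

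The tests in [9] choose at random among finitely many conditions of this kind, and we have taken their conjunction. If the conjunction admits no pattern, we replace it by the test requiring the empty word to move every point.

### 4.2 The Channel

Fix a test. Let $\mathcal G^+$ contain, for each $g\in\mathcal G$, the symbol $g$ and a symbol $\bar g$ standing for its inverse. Let it also contain three symbols $h_{w,1},h_{w,2},h_{w,3}$ for each $w\in\mathcal Q$. Let $\mathcal P$ be the set of all prefixes of the words in $\mathcal Q$, of the words $g\bar g$, and of the single symbols of $\mathcal G^+$.

**Records.** A *record* $V$ consists of $k$-bit registers $x_w$ for $w\in\mathcal P$, and $y_{g,j},y'_{g,j}$ for $g\in\mathcal G^+$ and $j=1,2$. We write $x$ for the register of the empty word. The registers $x$ and $y_{g,j}$ will be supplied by the state, and together they are denoted by $B$. The other registers are *free*.

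A record is *valid* if $x_{g\bar g}=x$ for all $g\in\mathcal G$ and, for some $\mathcal F\in\mathcal A$,
$$x_w=x\quad(w\in\mathcal F),\qquad x_w\in\{x_{h_{w,1}},x_{h_{w,2}},x_{h_{w,3}}\}\quad(w\in\mathcal Q\setminus\mathcal F).\tag{4}$$

**Wires.** A *port* is an ordered pair $(b,a)$ of registers, and $b$ is its *name*. Ports are grouped into *wires* as follows.

- For each word $wg\in\mathcal P$ with last symbol $g$, and each $j=1,2$, there is a wire with first port $(y_{g,j},x_{wg})$ and second port $(x_w,y'_{g,j})$.
- For each symbol $h=h_{w,l}$, there is a wire with the single port $(x,x_h)$.

Number the wires $e=1,\dots,E$ by increasing length of $wg$, with the one-port wires last. Let $p_e\in\{1,2\}$ be the number of ports of wire $e$.

**Parameters.** The channel depends on positive integers $k,m$ and on a triple $(\epsilon_e,\lambda_e,f_e)$ for each wire. We require that:

- $k$ and $1/\epsilon_e$ are powers of two, with $2\le1/\epsilon_e\le k$;
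- $\lambda_e$ is a positive multiple of $2/\epsilon_e^2$;
- $f_e(u,u',b,a)\in\{0,1\}^{\lambda_e}$ is defined for $u,u'\in[k^3]$ and $b,a\in\{0,1\}^k$, and is invariant under exchanging $u$ with $u'$ and under exchanging $b$ with $a$.

Define the integer
$$\Lambda=\sum_ep_e\lambda_e\left(\epsilon_e-\epsilon_e^2/2\right).$$

**Reports.** Each port of each wire $e$ receives its own *seed* $u\in[k^3]$ from the state and a value $u'\in[k^3]$ from the encoder. The port is *active* if $u\le\epsilon_ek^3$. Its *hash* is $f_e(u,u',b,a)$ if it is active, and zero otherwise. The *report* $J$ lists $u$, $u'$ and the hash for every port. Let $U$ be the list of seeds.

**Inputs and outputs.** The state $S=(B,U,G_1,G_2,K)$ has independent uniform components. Here $G_1$ is a table assigning an $m$-bit string to each record, $G_2$ is such a table for reports, and $K$ is a bit string as long as $Y$.

The input $X_2$ specifies the free registers, the values $u'$, and four bit strings $M_1,M_2,M_3,M_4$. Their lengths are the integers $m$, $m$, $H(B)$ and $H(U)+\Lambda$. If the resulting record is invalid, the channel first overwrites every $x_w$ with $x$, which makes it valid. The outputs are
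$$\begin{aligned}
Y&=\big(G_1,\;M_1\oplus G_1(V),\;M_2,\;M_3\big),\\
Z&=\big(G_2,\;M_2\oplus G_2(J),\;M_1,\;M_4,\;Y\oplus K\big).
\end{aligned}\tag{5}$$
This channel belongs to $\mathscr D$.

### 4.3 Achievability

**Proposition 2.** *If some action accepts every point, then $C_1\ge2m$ for every choice of parameters.*

*Proof.* For $w\in\mathcal Q$, the edges $\{i,w(i)\}$ with $w(i)\ne i$ form a graph of maximum degree two, and hence a union of three matchings. Take two copies of the action. Extend each matching to a fixed-point-free involution $h_{w,l}$ by pairing every unmatched point with its copy. Then $w(i)\ne i$ implies $w(i)=h_{w,l}(i)$ for some $l$.

Identify the points with the times $1,\dots,n$ of a block, and set
$$x_w(i)=x(w(i)),\qquad y'_{g,j}(g(i))=y_{g,j}(i).$$
All records are valid. They are functions of $B^n$, so $H(V^n)=nH(B)$.

In a two-port wire, pair the first port at time $i$ with the second port at time $g(i)$. In a one-port wire, pair time $i$ with time $h(i)$. Partners hold the same two strings in opposite order. Let each port use its partner's seed as $u'$. Two active partners then have equal hashes. A pair has an active member with probability $2\epsilon_e-\epsilon_e^2$, so
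$$H(J^n)\le n(H(U)+\Lambda).$$

Now take $M=(M_1^n,\dots,M_4^n)$ uniform and independent of the state. Then $Y^n$ is uniform and $H(Y^n|M)\le H(G_1^n)+H(V^n)$, so $I(M;Y^n)\ge2mn$. The same calculation for the first four components of $Z$ gives $I(M;Z^n)\ge2mn$. A random code over many blocks serves both receivers at every rate below $2m$. ∎

### 4.4 Converse

Call a random pair $(V^n,J^n)$ *admissible* if all records are valid, $B^n$ is uniform, $U^n$ is uniform and independent of $V^n$, and the reports are formed as in Section 4.2. The values $u'$ may depend on everything.

**Lemma 1.** *Fix all parameters except $m$. If $C_1\ge2m$ for every $m$, then some admissible pair satisfies $I(V^n;J^n)\le n(\Lambda+1)$.*

The proof is in Appendix A.

Consider one wire $e$ in an admissible pair. A *site* is one of its ports at one time, so there are $N=p_en$ sites. Let $\xi_v=(b_v,a_v)$ be the value of site $v$. For an array $z$ and a possibly random set $D$ of positions, $z_D$ denotes $D$ together with the entries indexed by $D$. Let $\Theta$ consist of the active sites of wires $1,\dots,e-1$ and their values.

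For a set $A$ of sites, let $P_v^A$ be the conditional law of $\xi_v$ given $(\xi_{A\setminus v},\Theta)$, and put
$$F_v(A)=\mathbf 1\{P_v^A(\xi_v)>1/(2k)\}.$$
Thus $F_v(A)=1$ says that $\xi_v$ lies in a list of fewer than $2k$ candidates computed from the other sites of $A$. Let $A_t$ contain each site with probability $t$, independently of everything else, and define
$$r(t)=\frac1N\sum_v\mathbb E F_v(A_t),\qquad d_e=\frac{\epsilon_e^2}{2}-\int_0^{\epsilon_e}r(t)\,dt.$$

**Lemma 2.** *Given the $\epsilon_e$ and $\lambda_e$, for all sufficiently large $k$ there are functions $f_e$ such that every admissible pair satisfies*
$$\frac1nI(V^n;J^n)\ge\Lambda+\sum_ep_e\lambda_ed_e-2E.$$

The proof is in Appendix B.

We say that the wire is *$\gamma$-matched* if there is a random involution $\pi$ of its sites, with at most $\gamma N$ fixed points on average, such that
$$H(\xi_D|b_{D\cup\pi D})\le\gamma Nk,\qquad H(b_{D\cup\pi D}|\xi_D)\le\gamma Nk\tag{6}$$
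for every random set $D$ of sites. Both $\pi$ and $D$ may depend on the records and the seeds.

**Lemma 3.** *Suppose that the array $b$ of names satisfies $H(b)\ge(1-\delta)Nk$, that $H(\Theta)\le\delta Nk$, and that $(4+\log k)/k\le\delta$.*

*(a) Then $d_e\ge-2\delta$.*

*(b) For every $\gamma>0$ there is $\delta_0\in(0,1)$, depending only on $\epsilon_e$ and $\gamma$, such that $\delta\le\delta_0$ and $d_e\le\delta_0$ imply that the wire is $\gamma$-matched.*

The proof is in Appendix C.

**Lemma 4.** *There is a constant $C$, depending only on the test, for which the following hold whenever $\gamma\ge1/k$.*

*(a) If wires $1,\dots,e-1$ are $\gamma$-matched, then the names of wire $e$ have entropy at least $(1-C\gamma)p_enk$.*

*(b) If all wires are $\gamma$-matched, then some action on $[n]$ rejects at most $C\gamma n$ points.*

The proof is in Appendix D.

**Proposition 3.** *If every action rejects at least a fraction $\theta>0$ of its points, then $C_1<2m$ for some choice of parameters.*

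*Proof.* We choose the parameters backwards, with every $\epsilon_e$ a power of $1/2$. Take $\epsilon_E\le1/2$ with $C\epsilon_E<\theta$. Given $\epsilon_e$, let $\delta_e$ be the constant of Lemma 3(b) for $\gamma=\epsilon_e$. Choose $\lambda_e$, and then $\epsilon_{e-1}\le\epsilon_e$, so that
$$\lambda_e\delta_e>7E+2\sum_{j>e}\lambda_j,\qquad(C+6E)\,\epsilon_{e-1}\le\frac1{\lambda_e}.\tag{7}$$
The last step defines an auxiliary number $\epsilon_0$. Finally, take $k\ge1/\epsilon_0$ so large that Lemma 2 applies and $(4+\log k)/k\le1/\lambda_e$ for all $e$. Use the functions $f_e$ of Lemma 2.

Suppose that $C_1\ge2m$ for every $m$. Lemmas 1 and 2 give an admissible pair with
$$\sum_jp_j\lambda_jd_j\le2E+1\le3E.\tag{8}$$
By Lemma 4(b), there is a first wire $e$ that is not $\epsilon_e$-matched.

Let $j\le e$. All wires before $j$ are $\epsilon_{j-1}$-matched, and the variable $\Theta$ of wire $j$ has entropy at most
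$$E(2n+4nk\epsilon_{j-1})\le6E\epsilon_{j-1}nk.$$
By Lemma 4(a) and (7), Lemma 3 applies to wire $j$ with $\delta=1/\lambda_j<\delta_j$. It gives $\lambda_jd_j\ge-2$ for $j<e$, and $d_e>\delta_e$. For $j>e$ we have trivially $d_j\ge-1$. Therefore
$$\sum_jp_j\lambda_jd_j\ge-4E+\lambda_e\delta_e-2\sum_{j>e}\lambda_j>3E,$$
which contradicts (8). ∎

*Proof of Theorem 2.* Suppose that the algorithm exists. Given a Turing machine, compute its test, enumerate all parameter choices, and run the algorithm in parallel on the resulting channels with $R=2m$. By Propositions 1–3, some run halts exactly when the machine does not halt. The non-halting machines would then be recursively enumerable, which is false. ∎

## 5 Conclusion

The semideterministic capacity theorem of Duan and Liang extends to degradedness given the primary input. It has no computable extension to degradedness given the state, even up to a constant gap and even for deterministic channels. The same construction separates two traffic patterns on the deterministic broadcast channel with noncausal state: private messages have a single-letter capacity region [2, 3], whereas the capacity for one common message is uncomputable.

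Our alphabets grow with the Turing machine. We have not exhibited a single channel whose capacity is a noncomputable number, and our results do not address the Gaussian model.

## Appendix A: Proof of Lemma 1

Fix $m$ and a sequence of reliable codes with common rate at least $2m-o(1)$. We omit the superscript $n$ and condition every information quantity on $W_1$, which is independent of the state. Fano's inequality and the output lengths in (5) give
$$H(Y)\le H(G_1,B)+o(n),\qquad H(Z)\le H(U,G_2,K)+n\Lambda+o(n).$$

Put $\Delta=H(V|Y)+H(J|Z)$. Since $(Y,V)$ determines $(G_1,B)$, we have $H(Y,V|G_1,B)\le\Delta+o(n)$. The components of the state are independent, so
$$I(Y,V;U,G_2,K)\le\Delta+o(n).\tag{9}$$
The tuple $(Y,V,Z,J)$ determines $(U,G_2,K)$. Hence
$$I(Y,V;Z,J)\le H(Z,J)-H(U,G_2,K|Y,V)\le n\Lambda+2\Delta+o(n).\tag{10}$$

We next show that $\Delta/n$ is small for large $m$. The alphabets of $V$ and $J$ do not depend on $m$. Moreover, $(M_1,M_2)$ is a function of $(Y,V)$ and also of $(Z,J)$. Thus (10) gives $H(M_1,M_2,V,J)\le cn$ for large $n$, with $c$ independent of $m$.

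Let $T_i=(M_{1i},V_i)$. From $(Y,V^{i-1})$ one knows $T^{i-1}$. List the at most $2^{m/2}$ values of $T_i$ whose conditional probability given $(T^{i-1},W_1)$ is at least $2^{-m/2}$. By Markov's inequality, the list misses $T_i$ with probability at most $2H(T_i|T^{i-1})/m$.

If $G_{1i}$ were independent of $(T^n,W_1)$, another listed value would produce the same string $M_{1i}\oplus G_{1i}(V_i)$ with probability at most $2^{-m/2}$. By data processing for relative entropy, the actual probability is at most $2(I(T^n;G_{1i})+1)/m$. Independence of the tables gives $\sum_iI(T^n;G_{1i})\le H(T^n)\le cn$.

Consequently, $V_i$ can be recovered from $(Y,V^{i-1},W_1)$ with error probability at most $(4c+2)/m$ on average over $i$. The same argument recovers $J_i$ from $(Z,J^{i-1},W_1)$. By Fano's inequality, $\Delta/n\to0$ as $m\to\infty$, with $n$ sufficiently large for each $m$.

Along such a sequence, (9) and (10) give
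$$I(V;U)=o(n),\qquad I(V;J)\le n\Lambda+o(n).$$
Both statements hold for a single value of $W_1$. Indeed, choose the value minimizing $I(V;J)+\kappa I(V;U)$, with $\kappa\to\infty$ sufficiently slowly.

Finally, we use Marton's inequality [14]: a law $Q$ on $\ell$ coordinates can be coupled to a product law $P$ with expected Hamming distance at most $\sqrt{\ell D(Q\|P)}$. Applied to the law of $U$ given $V$, it yields uniform seeds $\tilde U$ that are independent of $V$ and differ from $U$ in $o(n)$ positions on average. Form $\tilde J$ from $V$, $\tilde U$ and the original values $u'$. Then $H(\tilde J|J)=o(n)$, so $I(V;\tilde J)\le n\Lambda+o(n)$. The pair $(V,\tilde J)$ is admissible. ∎

## Appendix B: Proof of Lemma 2

**Choice of the hashes.** Fix a wire and omit its index. We claim that, for large $k$, some $f$ satisfies
$$\frac1{\epsilon k^3}\sum_{u\le\epsilon k^3}\max_{u',z}\ \mu\{\xi:f(u,u',\xi)=z\}\le3\cdot2^{-\lambda}\tag{11}$$
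for every measure $\mu$ of total mass at most one whose atoms are at most $1/(2k)$. The argument is the usual probabilistic construction of extractors (see [15]).

Choose the values of $f$ independently and uniformly on unordered seed pairs and unordered string pairs. On unordered string pairs, $\mu$ has atoms at most $1/k$. The left side of (11) is convex and increasing in $\mu$. It therefore suffices to consider uniform measures on $k$ unordered pairs, of which there are at most $2^{2k^2}$.

For one such measure, call a seed pair *bad* if some hash value has mass above $2^{1-\lambda}$. By Hoeffding's inequality, this happens with probability at most $2^\lambda e^{-2k4^{-\lambda}}$, independently for different seed pairs. The probability that some measure has at least $k^2$ bad pairs is thus at most
$$2^{2k^2}\left(k^62^\lambda e^{-2k4^{-\lambda}}\right)^{k^2},$$
which is below one for large $k$. Outside this event, for each measure, fewer than $2k^2$ seeds belong to a bad pair. The left side of (11) is then at most $2^{1-\lambda}+2/(\epsilon k)$, which proves the claim.

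**The lower bound.** Using the activity indicators and fresh randomness, give the sites independent uniform time stamps $\tau_v\in[0,1]$, such that a site of wire $e$ is active exactly when $\tau_v\le\epsilon_e$. The stamps are independent of $V^n$, both unconditionally and given $J^n$. Hence $I(V^n;J^n)=I(V^n;J^n|\tau)$.

Order the active sites by wire, and within each wire by time stamp. The chain rule gives
$$I(V^n;J^n)\ge\mathbb E\sum_{v\text{ active}}D(Q_v\|P_v).\tag{12}$$
Here $P_v$ is the law of $\xi_v$ given $\tau$ and the preceding values, and $Q_v$ is its law given $J^n$ in addition. We have $P_v=P_v^A$, where $A$ consists of the sites of the same wire with earlier stamps.

Let $\mathcal L=\{\xi:P_v(\xi)\le1/(2k)\}$, and let $\mu$ be the restriction of $P_v$ to $\mathcal L$. The law $Q_v$ is supported on a set $\{\xi:f(u,u',\xi)=z\}$, where $u$ is the seed of $v$. The variational formula for relative entropy, applied on this set to the function $\lambda\mathbf 1_{\mathcal L}$, gives
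$$D(Q_v\|P_v)\ge\lambda Q_v(\mathcal L)-\log\Big(1+2^\lambda\max_{u',z}\mu\{\xi:f(u,u',\xi)=z\}\Big).$$
Given $(V^n,\tau)$, the seed $u$ is uniform on $[\epsilon k^3]$. By (11) and Jensen's inequality, the logarithm has mean at most 2. Given $\tau_v=t$, the mean of $Q_v(\mathcal L)$ is $1-\mathbb EF_v(A_t)$.

Wire $e$ therefore contributes to (12) at least
$$p_en\Big(\lambda_e\int_0^{\epsilon_e}(1-r(t))\,dt-2\epsilon_e\Big).$$
Summing over the wires and using $p_e\epsilon_e\le1$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

### C.1 Preliminaries

Fix a tolerance $\gamma\ge1/k$. An entropy is *negligible* if it is $O(\gamma)Nk$, and a random set is negligible if its expected size is $O(\gamma)N$. Write $T\preceq T'$ if $H(T|T')$ is negligible, and $T\simeq T'$ if this holds in both directions. An array of $O(N)$ entries of $k$ bits is *nearly uniform* if its entropy is within a negligible amount of the maximum. Describing a set of positions has negligible cost. We use three facts.

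**(F1)** If $z$ is nearly uniform, then $H(z_D)=k\,\mathbb E|D|$ up to a negligible error. This follows by bounding both $H(z_D)$ and $H(z_{D^c})$ by their sizes. Consequently, $z_D\preceq z_{D'}$ implies that $D\setminus D'$ is negligible. Also, $T\preceq z_D$ and $T\preceq z_{D'}$ imply $T\preceq z_{D\cap D'}$, by the inequality
$$H(T|T_0)\le H(T|T_1)+H(T|T_2)+I(T_1;T_2|T_0).$$

**(F2)** If $T\preceq T'$ and $H(T')$ exceeds $H(T)$ by at most a negligible amount, then $T\simeq T'$.

**(F3)** If $j$ maps take pairwise distinct values at every point of a set $D^*$, then some $D\subseteq D^*$ with $|D|\ge j^{-j}|D^*|$ has pairwise disjoint images under them. To see this, color the target at random with $j$ colors, and keep the points whose $l$-th image has color $l$ for every $l$.

We also need a consequence of the Friedgut–Kalai–Naor theorem [16] for biased measures (see [17]). We include a proof.

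**Lemma 5.** *Let $0<t\le1/2$, and split $A=A_t$ into $A^1,A^2$ by independent fair coins. Suppose that a function $F$ with values in $\{0,1\}$ satisfies*
$$\Pr\{F(A)\ne F(A^1)+F(A^2)\}=\alpha.$$
*Then, with probability $1-O(\alpha^{1/4})$, $F(A)$ agrees with a fixed function that is either zero or of the form $\mathbf 1\{u\in A\}$.*

*Proof.* Let $\hat F_T$ and $\tilde F_T$ be the coefficients of $F$ in the orthonormal product bases for densities $t$ and $t/2$. The indicators of a site in $A$ and $A^1$ have correlation $\rho\in[0,2^{-1/2}]$. Those in $A^1$ and $A^2$ have correlation $\rho'\in[-1/3,0]$. Hence
$$4\alpha\ge\mathbb E\big(F(A)-F(A^1)-F(A^2)\big)^2=\sum_T\Big[\hat F_T^2-4\rho^{|T|}\hat F_T\tilde F_T+2\big(1+\rho'^{|T|}\big)\tilde F_T^2\Big].$$
Each summand is a second moment, and for $|T|\ge2$ it is at least $\frac7{16}\hat F_T^2$. So $F(A)$ is within $O(\sqrt\alpha)$ of its affine part in $L^2$.

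Divide the sites into two classes. Let $D_j$ and $L_j$ be the changes in $F(A)$ and in its affine part when class $j$ is resampled. If $D_1D_2\ne0$, the mixed second difference of $F$ is a nonzero integer, while that of the affine part vanishes. Thus $\mathbb E|D_1D_2|=O(\alpha)$. Since $L_1$ and $L_2$ are independent, $\mathbb E|L_1|\,\mathbb E|L_2|=O(\sqrt\alpha)$. Since $D_j^2=|D_j|$, we also have $\mathbb EL_j^2\le\mathbb E|L_j|+O(\sqrt\alpha)$. Therefore $\mathbb EL_1^2\,\mathbb EL_2^2=O(\sqrt\alpha)$.

Averaging over a random division gives $\sum_{u\ne u'}\hat F_u^2\hat F_{u'}^2=O(\sqrt\alpha)$. All but the largest of the numbers $\hat F_u^2$ thus sum to $O(\alpha^{1/4})$. After rounding, $F(A)$ agrees with a Boolean function of one site $u$ with probability $1-O(\alpha^{1/4})$.

Suppose that this function equals one when $u\notin A$. Conditionally on $u\notin A$, the sum $F(A^1)+F(A^2)$ then equals one with probability $1-O(\alpha^{1/4})$, so each term has mean close to $1/2$. But the same expansion shows that the variance of the sum is at least $\frac43\operatorname{Var}F(A^1)$. This is impossible for small $\alpha$. ∎

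### C.2 Proof of Part (a)

Write $\epsilon=\epsilon_e$ and $\eta=(4+\log k)/k$. Define
$$\Phi(t)=\frac{H(\xi_{A_t}|A_t,\Theta)}{Nk}.$$
As in the area theorem for erasure channels [18],
$$\Phi'(t)=\frac1{Nk}\sum_vH(\xi_v|\xi_{A_t\setminus v},\Theta).$$
In particular, $\Phi$ is concave and 2-Lipschitz.

Suppose that lists of size at most $8k$, computed from $(\xi_{A_t\setminus v},\Theta)$ and independent randomness, contain $\xi_v$ with average probability $q$. Fano's inequality for lists gives
$$\Phi'(t)\le2(1-q)+\eta.\tag{13}$$
We may take $q=r(t)$. The same lists apply to the names, and
$$(1-2\delta)Nk\le H(b|\Theta)\le Nk\,\Phi(t)+(1-t)\sum_vH(b_v|\xi_{A_t\setminus v},\Theta).$$
The last sum is at most $Nk(1-r(t)+\eta)$. Combining these bounds yields
$$t+(1-t)r(t)-2\delta-\eta\le\Phi(t)\le2t-2\int_0^tr+\eta.\tag{14}$$

Put $\varphi(t)=\int_0^tr-t^2/2$. By (14),
$$\omega(t):=4\delta-(1-t)\varphi'(t)-2\varphi(t)\ge0.$$
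Solving for $\varphi$ gives
$$\varphi(t)=(1-t)^2\int_0^t\frac{4\delta-\omega(s)}{(1-s)^3}\,ds\le2\delta.\tag{15}$$
Since $d_e=-\varphi(\epsilon)$, part (a) follows.

### C.3 Proof of Part (b)

Consider any sequence of instances with $\epsilon$ fixed, $\delta\to0$ and $d_e\le o(1)$. Necessarily $k\to\infty$. Fix $0<\gamma<\epsilon$. It suffices to show that the instances are eventually $O(\gamma)$-matched, with an absolute constant. Probabilities involving $v$ are averaged over the sites.

**Step 1: choice of a density.** By (15), $\int_0^\epsilon\omega\to0$. Hence $\varphi\to0$ uniformly on $[0,\epsilon]$, and $\int_0^\epsilon|r(t)-t|\,dt\to0$. By (14) and the Lipschitz property, $\Phi(t)\to2t-t^2$ uniformly there. Concavity gives $\Phi'(t)\to2(1-t)$ uniformly on $[\gamma/2,\gamma]$.

Let $\Psi(t)=N^{-1}\sum_v\mathbb E\|P_v^{A_t}\|_2^2\in[0,1]$. Orthogonality of martingale increments gives
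$$\Psi'(t)=\frac1N\sum_v\sum_{u\ne v}\mathbb E\big\|P_v^{A_t\cup u}-P_v^{A_t\setminus u}\big\|_2^2\ge0.\tag{16}$$
We can therefore choose $t\in[\gamma/2,\gamma]$, depending on the instance, such that with $s=t/2$,
$$r(t)=t+o(1),\qquad r(s)=s+o(1),\qquad\Psi'(t)\le4/\gamma.$$
Let $A=A_t$, and split it into $A^1,A^2$ as in Lemma 5.

**Step 2: additivity.** Given $(\Theta,A^1,A^2)$, the mutual information between $\xi_{A^1}$ and $\xi_{A^2}$ equals
$$Nk\big(2\Phi(s)-\Phi(2s)\big)=Nk\big(2s^2+o(1)\big).$$
Let $D$ be the set of sites $v$ such that, for both $j=1,2$, either $v\in A^j$ or $F_v(A^j)=1$. Since $F_v$ does not depend on the membership of $v$ itself,
$$\frac{\mathbb E|D|}{N}=2s\,r(s)+(1-2s)\Pr\{F_v(A^1)=F_v(A^2)=1\}.$$

The set $D$ and the positions of the true values in the lists can be described with $O(N\log k)$ bits. Given this description and $(\Theta,A^1,A^2)$, the array $b_D$ is a function of each of $\xi_{A^1}$ and $\xi_{A^2}$. Its conditional entropy is at least $k\,\mathbb E|D|-o(Nk)$. The mutual information above is thus at least $k\,\mathbb E|D|-o(Nk)$ as well. It follows that
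$$\Pr\{F_v(A^1)=F_v(A^2)=1\}=o(1).$$

Now consider the event
$$\mathcal E=\{P_v^A(\xi_v)>1/(4k)\}\cup\{F_v(A^1)=1\}\cup\{F_v(A^2)=1\}.$$
It says that $\xi_v$ lies in a list of size at most $8k$. By (13),
$$\Pr(\mathcal E)\le t+o(1).\tag{17}$$
It contains the event $\{F_v(A)=1\}$ and the union of its last two constituent events, each of probability $t+o(1)$. Therefore $F_v(A)=F_v(A^1)+F_v(A^2)$ with probability $1-o(1)$.

**Step 3: one partner for each site.** Apply Lemma 5 for each $v$ and each realization of $(\xi,\Theta)$, on the sites other than $v$. Since $r(t)=t+o(1)$ and $t\ge\gamma/2$, the zero function occurs with probability $o(1)$. We obtain a map $\pi$ without fixed points, depending only on $(\xi,\Theta)$, such that
$$\Pr\big\{F_v(A)\ne\mathbf 1\{\pi(v)\in A\}\big\}=o(1).$$
Conditioning on $\pi(v)\in A$ shows that $F_v(A\cup\pi(v))=1$ with probability $1-o(1)$. Together with (17), this shows that the pair $(\pi(v),\xi_v)$ belongs to
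$$\mathcal L_v=\{(u,z):P_v^{A\cup u}(z)-P_v^A(z)>1/(4k)\}$$
with probability at least $1-t-o(1)$. By (16), the average size of $\mathcal L_v$ is at most $64k^2/\gamma$.

We claim that, for every random set $D$,
$$\xi_D\preceq\xi_{\pi D}.\tag{18}$$
Take $A$ independent of $D$ as well. First describe $D$, $\Theta$ and $\xi_A$, at cost $(2t+o(1))Nk$. Next describe the sites $v$ with $(\pi(v),\xi_v)\notin\mathcal L_v$ and their values, at cost at most $(2t+o(1))Nk$. A decoder knowing $\xi_{\pi D}$ can now compute the part of $\mathcal L_v$ with $u\in\pi D$. For every remaining $v\in D$, describe the position of $(\pi(v),\xi_v)$ in that part. By Jensen's inequality, this costs at most $N\log(1+64k^2/\gamma)=o(Nk)$. This proves (18).

**Step 4: the partner map is nearly an involution.** Let $D^*=\{v:\pi^2(v)\ne v\}$. By (F3), there is $D\subseteq D^*$ with $|D|\ge|D^*|/27$ such that $D$, $\pi D$ and $\pi^2D$ are disjoint. By (18),
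$$b_{D\cup\pi D\cup\pi^2D}\preceq\xi_{\pi^2D}.$$
The right side has entropy at most $2k\,\mathbb E|\pi^2D|+N$. Since $|\pi D|\ge|\pi^2D|$, (F1) shows that $D$ is negligible, and hence so is $D^*$.

Redefine $\pi$ to be the identity on $D^*$. It becomes an involution with a negligible set of fixed points, and (18) still holds. If $D\cap\pi D=\emptyset$, then $b_{D\cup\pi D}\preceq\xi_D$, and (F1) and (F2) give $b_{D\cup\pi D}\simeq\xi_D$. Every set is a union of two such sets and some fixed points. This proves (6) with $O(\gamma)$ in place of $\gamma$. ∎

## Appendix D: Proof of Lemma 4

We use the notation of Appendix C.1 with $N=n$, and constants may now depend on the test. Each register is regarded as an array indexed by $[n]$, and we write $x_w[D]$ for its restriction to $D$.

We construct random permutations $\sigma_g$ for $g\in\mathcal G^+$, and let $\sigma_w$ be their composition along $w$. We prove by induction on the length of $w$ that
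$$x_w[D]\simeq x[\sigma_wD]\qquad\text{for every random set }D.\tag{19}$$
The proof for $w$ uses only wires belonging to words no longer than $w$. The statement is trivial for the empty word.

Assume (19) for $w$, and consider the two wires of $wg$. Write $y_j=y_{g,j}$ and $y'_j=y'_{g,j}$. Since $x_w\simeq x$, the array $(x_w,y_1,y_2)$ is nearly uniform. This proves part (a) for these two wires. For one-port wires, part (a) is immediate. To continue the induction, suppose that both wires of $wg$ are $\gamma$-matched.

**Step 1: first ports are paired with second ports.** Applying (6) to all sites of the wire with $j=2$ gives
$$x_{wg}\preceq(x_w,y_2).\tag{20}$$
In the wire with $j=1$, consider the pairs consisting of two first ports. Let $D$ contain the time of one member of each pair, and $D'$ the time of the other. By (6) and (20),
$$y_1[D']\preceq(y_1[D],x_{wg})\preceq(y_1[D],x_w,y_2).$$
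By (F1), $D'$ is negligible. Hence there is a random permutation $\sigma$ such that, outside a negligible set, the first port at time $i$ is paired with the second port at time $\sigma(i)$. For every $D$, (6) now gives
$$(y_1[D],x_{wg}[D])\simeq(y_1[D],x_w[\sigma D]),\tag{21}$$
$$(x_w[D],y'_1[D])\simeq(x_w[D],y_1[\sigma^{-1}D]).\tag{22}$$

**Step 2: the register is copied.** By (20), (21) and (F1), we have $x_{wg}[D]\preceq x_w[\sigma D]$. Equation (21) also shows that $x_{wg}[D]$ has entropy at least $k\,\mathbb E|D|$, up to a negligible error. By (F2),
$$x_{wg}[D]\simeq x_w[\sigma D]\simeq x[\sigma_w\sigma D].$$

**Step 3: the permutation depends only on $g$.** When $w$ is empty, define $\sigma_g=\sigma$. In general, adjoining the whole array $x\simeq x_w$ to (22) gives
$$(x,y'_1[D])\simeq(x,y_1[\sigma^{-1}D]).$$
The left side does not depend on $w$. By (F1), $\sigma^{-1}D\setminus\sigma_g^{-1}D$ is negligible for every $D$. By (F3), $\sigma$ and $\sigma_g$ agree outside a negligible set. This proves (19) for $wg$, and completes the proof of part (a).

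**Step 4: the test is passed.** Suppose now that all wires are $\gamma$-matched. For $w,w'\in\mathcal P$, the set
$$\{i:x_w(i)=x_{w'}(i),\ \sigma_w(i)\ne\sigma_{w'}(i)\}\tag{23}$$
is negligible. Indeed, by (F3), a subset $D$ containing at least a quarter of it has disjoint images $\sigma_wD$ and $\sigma_{w'}D$. By (19), $x[\sigma_wD]\simeq x[\sigma_{w'}D]$, so (F1) makes $D$ negligible.

Next let $h=h_{w,l}$, and let $\pi$ be the involution of its one-port wire. By (6) and (19),
$$x[D\cup\pi D]\simeq x[D\cup\sigma_hD].$$
Choose $D$ with $D\cap\pi D=\emptyset$ among the points fixed by $\sigma_h$ and moved by $\pi$, taking at least half of them. By (F1), $D$ is negligible. Thus $\sigma_h$ has a negligible set of fixed points.

Every record is valid. By (23), $\sigma_{\bar g}$ agrees with $\sigma_g^{-1}$ outside a negligible set. Hence, for $w\in\mathcal Q$, the permutation $\sigma_w$ agrees outside a negligible set with the value of $w$ in the action $g\mapsto\sigma_g$.

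At every time $i$ outside these exceptional sets, take $\mathcal F\in\mathcal A$ as in (4). A word in $\mathcal F$ fixes $i$. A word $w\in\mathcal Q\setminus\mathcal F$ sends $i$ to some $\sigma_{h_{w,l}}(i)\ne i$. The action therefore accepts $i$. The expected number of rejected points is $O(\gamma)n$, and some realization attains this bound. ∎
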